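# Non-negative least squares for deconvolution in any dimension: fast rates without separation or restricted eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deconvolution is a principal application of non-negative least squares (NNLS), but the usual fast rate bounds do not cover it, because its design matrices have no useful restricted eigenvalue. We determine the prediction risk of NNLS, up to logarithmic factors and at every non-negative signal, for a large class of such designs in any dimension. The class consists of Kronecker products of totally non-negative designs and of periodic convolutions with a decreasing transfer function. For non-negative point-spread functions, the risk is that of an ideal subset selection plus one degree of freedom per resolution cell, and the same quantity gives the number of selected variables. A linear penalty removes the second term and yields the rate $s/n$, up to logarithms, for any $s$ sources, however close together. As a further consequence, the adaptive risk bounds for entirely monotone and totally concave regression in dimension $d$ improve from order $s^d/n$ to order $s/n$.

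## 1 Introduction

Suppose that we observe
$$y=f+\varepsilon\in\mathbb R^n,\tag{1.1}$$
where $f$ equals, or is approximated by, $X\beta^*$ for a known matrix $X\in\mathbb R^{n\times p}$ and a vector $\beta^*\succeq0$ with $s$ non-zero entries. In deconvolution, the columns of $X$ are copies of a point-spread function (PSF) centred on a fine grid of candidate positions. An NNLS estimator $\widehat\beta$ is a solution of
$$\min_{\beta\succeq0}\ \tfrac1n\|y-X\beta\|^2.\tag{1.2}$$

That the sign constraint can take the place of a regularizer was observed by Donoho et al. [10]. Slawski and Hein [24] and Meinshausen [19] quantified the effect through
$$\tau_0^2=\min\{\mu^\top\Sigma\mu:\ \mu\succeq0,\ \mathbf 1^\top\mu=1\},\qquad \Sigma=X^\top X/n.$$
A design is *self-regularizing* if $\tau_0$ is bounded away from zero. NNLS then has the slow prediction rate $\|\beta^*\|_1\sqrt{\log(p)/n}$. Under an additional restricted eigenvalue condition it has the fast rate $s\log(p)/n$ [24, Theorems 1 and 2].

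Section 6.1 of [24] points out that the second result is of no use in deconvolution, where neighbouring columns almost coincide. Yet the experiment reported there shows a sparse solution with an error not far from that of an oracle.

We close this gap. For the designs of Section 3, with non-negative Gram matrix and Gaussian noise of variance $\sigma^2$, we show that for every $\beta^*\succeq0$
$$\mathbf E\,\|X\widehat\beta-X\beta^*\|^2\ \approx\ \sigma^2\,\mathbf E\|\widehat\beta\|_0\ \approx\ \frac{\sigma^2}{\tau_0^2}+\min_{\beta\succeq0}\big\{\|X\beta-X\beta^*\|^2+\sigma^2\|\beta\|_0\big\},\tag{1.3}$$
where $\approx$ hides logarithmic factors. Nothing is assumed about the positions of the sources, and the size of the grid enters only through $\log p$.

*Outline and contributions of the paper.* Section 2 introduces a local form of the self-regularizing property and derives from it a fast rate bound for Kronecker products. Section 3 shows that two broad families of designs always have this property. It also contains the main result, Theorem 4, and a comparison with earlier work. Section 4 treats multivariate shape constraints. The proofs are in the appendices.

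*Notation.* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\beta\|_0$ for the number of non-zero entries, and $\succeq$ for componentwise inequality. Put $\mathcal E(\beta)=\frac1n\|X\beta-f\|^2$. Constants $c,C>0$ are absolute unless stated otherwise.

*Normalization.* The columns satisfy $\|X_j\|^2=n$. We set $\bar X=X/\sqrt n$ and denote its unit columns by $x_j$. The noise satisfies $\mathbf E\exp\langle v,\varepsilon\rangle\le\exp(\sigma^2\|v\|^2/2)$ for all $v$, so its entries may be dependent. We put $\sigma_n=\sigma/\sqrt n$.

## 2 Prediction error: a fast rate bound for 'locally self-regularizing' designs

### 2.1 Overfitting of NNLS for a self-regularizing convolution

A non-negative PSF and a constant $\tau_0$ are not enough for a fast rate. Let $n=p$ be even, and let $X_j$ be $\sqrt2$ times the indicator of the arc $\{j,\dots,j+n/2-1\}$ of $\mathbb Z/n\mathbb Z$. Then $\tau_0^2=1/2$, the rank of $X$ is $n/2+1$, and its non-zero singular values are at least $\sqrt2$.

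Take two antipodal sources of height $\sigma n^2$. They produce a constant signal, which also equals $X(2\sigma n\mathbf 1)$. Under Gaussian noise, the unconstrained least squares fit is therefore feasible with probability tending to one. The prediction error of NNLS tends to $\sigma^2/2$, although $s=2$.

### 2.2 A sufficient condition on the design

Self-regularization provides a short vector $u$ with $\langle u,x_j\rangle\ge1$ for all $j$. We ask that, at every resolution $t$, this vector splits into pieces of length about $1/t$. Each piece should respond, with a positive sign, only to a group of columns that is low-dimensional at that resolution.

**Condition 1.** Let $K\ge2$, let $L\ge1$ be an integer, and let $u\in\mathbb R^n$ satisfy $1\le\langle u,x_j\rangle\le K$ for all $j$. The pair $(X,u)$ is **$(K,L)$-locally self-regularizing** if the following holds at each level $\ell=1,\dots,L$, with $t=2^{-\ell}$. There are a finite decomposition $u=\sum_au_a$, *patches* $I_a\subseteq\{1,\dots,p\}$ and subspaces $V_a$ such that:

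1. $\dim V_a\le K$, and $\operatorname{dist}(x_j,V_a)\le t$ for $j\in I_a$;
2. $\|\sum_ac_au_a\|^2\le Kt^{-2}\sum_ac_a^2$ for all real $c_a$;
3. for each $j$ there are numbers $\pi_a(j)\ge0$, vanishing unless $j\in I_a$, with $\sum_a|\langle u_a,x_j\rangle-\pi_a(j)|\le2^{-L}$;
4. each patch meets at most $K$ patches of level $\ell$ and, if $\ell>1$, at most $K$ patches of level $\ell-1$.

The condition does not involve the support of $\beta^*$, and it allows columns to be arbitrarily close or equal.

### 2.3 Fast rate bound

For the rest of this section let
$$X=X^{(1)}\otimes\dots\otimes X^{(d)},\qquad u=u^{(1)}\otimes\dots\otimes u^{(d)},$$
where each pair $(X^{(i)},u^{(i)})$ is $(K,L)$-locally self-regularizing. We treat NNLS together with the weighted non-negative lasso
$$\widehat\beta^\lambda\in\operatorname*{argmin}_{\beta\succeq0}\ \tfrac1n\|y-X\beta\|^2+2\lambda\sum_j\omega_j\beta_j,\qquad\omega_j=\langle u,x_j\rangle.\tag{2.1}$$
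NNLS is the case $\lambda=0$. The analysis rests on the following geometric statement.

**Lemma 1.** *Put $\Gamma=(2K^3L^2)^d$ and $\rho=2(4K)^d2^{-L}$. For every set $S$ of at most $s$ columns there are a subspace $V$ and a vector $\chi$ with $\dim V\le s\Gamma$ and $\|\chi\|^2\le s\Gamma$, such that $h_j=\langle u-\chi,x_j\rangle$ satisfies*
$$\operatorname{dist}(x_j,V)\le3^d(h_j+\rho)\ \text{ for all }j,\qquad h_j\le\rho\ \text{ for }j\in S.$$

The vector $u-\chi$ plays the role of the separating hyperplane in [24, Section 4]. That argument needs a margin that is uniform over the columns outside $S$. Here a column needs a margin only in proportion to its distance from $V$.

**Theorem 1.** *Let $\beta\succeq0$ with $\|\beta\|_0\le s$, where $s\ge1$, and suppose that $2^L\ge\max\{\|u\|,\|\beta\|_1/\sigma_n\}$. For $M\ge0$ put*
$$\lambda_M=3^d(1+M)\,\sigma\sqrt{2\log(2p)/n}.$$
*With probability at least $1-2p^{-M^2}$, for all $\lambda\ge0$ and all solutions of (2.1),*
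$$\mathcal E(\widehat\beta^\lambda)\le\mathcal E(\beta)+6(\lambda_M-\lambda)_+^2\|u\|^2+(CK^3L^2)^d\,s\max\{\lambda,\lambda_M\}^2.$$

**Discussion.** The bound is linear in $s$ for every $d$. Treating the coordinates separately would replace the support by the smallest product set containing it, which can have $s^d$ elements. We avoid this by expanding each column over all combinations of levels, as in Smolyak's construction [25].

Splitting the noise along a subspace close to the columns is an idea of Dalalyan, Hebiri and Lederer [8]. The leading constant one is obtained as in Bellec [2].

## 3 The risk of NNLS for deconvolution designs

### 3.1 Designs with totally non-negative Gram matrices

A matrix is *totally non-negative* if all its minors are non-negative. If $X$ has this property, so does $\Sigma$, by the Cauchy–Binet formula.

Classical examples [15] are the matrices $\varphi(v_i-m_j)$, where the sampling points $v_i$ and positions $m_j$ are arbitrary increasing sequences and $\varphi$ is a Pólya frequency function. This includes Gaussian, Laplace, logistic and one-sided exponential PSFs, and so both deconvolution experiments of [24]. Exponential decays $\exp(-v_i/m_j)$ with $m_j>0$ and B-spline bases are further examples.

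**Theorem 2.** *Let $\Sigma$ be totally non-negative. There is a vector $u$ with $1\le\langle u,x_j\rangle\le8$ and $\|u\|^2\le\min\{36\tau_0^{-2},12p\}$ such that $(X,u)$ is $(CL^4,L)$-locally self-regularizing for every integer $L\ge\log_2(2p)$.*

The hypothesis concerns only signs, and the constant is absolute. No smoothness, stationarity or regularity of the sampling points is required. The vector $u$ is computed in one pass through the columns (Appendix B, Step 1).

### 3.2 Periodic designs with a decreasing transfer function

Let the columns be indexed by $(\mathbb Z/N\mathbb Z)^m$, $N\ge2$, and suppose that
$$\Sigma_{jk}=\sum_\xi\psi(\xi)\,e^{2\pi i\,\xi\cdot(j-k)/N},\qquad\xi\in(-N/2,N/2]^m\cap\mathbb Z^m.\tag{3.1}$$
Here $\psi\ge0$ sums to one and is proportional to the squared modulus of the transfer function. We assume that, for some $A\ge1$,
$$\psi(\xi)\le A\,\psi(\xi')\quad\text{whenever }\|\xi'\|_\infty\le\|\xi\|_\infty/A.\tag{3.2}$$

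This holds if $\psi$ is a non-increasing function of a norm, with $A=\sqrt m$ for the Euclidean norm. It covers ideal low-pass, Airy, Lorentzian and Matérn transfer functions, as well as Gaussians of any orientation. The PSF need not factorize.

**Theorem 3.** *Under (3.1) and (3.2), there is a vector $u$ with $\langle u,x_j\rangle=1$ for all $j$ and $\|u\|^2=\tau_0^{-2}=1/\psi(0)\le Ap$, such that $(X,u)$ is $((CmAL)^m,L)$-locally self-regularizing for every integer $L\ge\log_2(2p)$.*

For these designs (2.1) is the ordinary non-negative lasso. For a non-negative PSF, $\tau_0^{-2}$ is the size of the field of view divided by the effective size of the PSF. It thus counts resolution cells.

### 3.3 Matching bounds on the risk and on the sparsity of the solution

We call $X$ a **deconvolution design** if it is a Kronecker product of $d\ge1$ factors, each as in Theorem 2 or Theorem 3. Separable PSFs on irregular product grids are of this form. So are models that combine a spatial blur with a decay in time.

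Let $m$ and $A$ bound the parameters of the periodic factors, with $m=A=1$ if there are none. Put
$$\kappa=d\max\{14,3m+2\}+1,\qquad\mathcal L(\beta)=\log\big(2p+\sqrt n\,\|\beta\|_1/\sigma\big).$$

**Theorem 4.** *Let $X$ be a deconvolution design. The constant $C$ below depends only on $d$, $m$ and $A$.*

*(i) Let $f$ be arbitrary, and let $\beta\succeq0$ with $\|\beta\|_0\le s$, where $s\ge1$. For $M\ge0$, with probability at least $1-2p^{-M^2}$,*
$$\mathcal E(\widehat\beta)\le\mathcal E(\beta)+C(1+M)^2\frac{\sigma^2}n\Big(\frac{\log(2p)}{\tau_0^2}+s\,\mathcal L(\beta)^\kappa\Big),\tag{3.3}$$
$$\mathcal E(\widehat\beta^{\lambda_M})\le\mathcal E(\beta)+C(1+M)^2\frac{\sigma^2}n\,s\,\mathcal L(\beta)^\kappa.\tag{3.4}$$

*(ii) Suppose in addition that $\Sigma$ has non-negative entries, $\varepsilon\sim N(0,\sigma^2I)$, and $f=X\beta^*$ for an arbitrary $\beta^*\succeq0$. Let $\widehat\beta$ be a measurable NNLS solution whose active columns, indexed by $F=\{j:\widehat\beta_j>0\}$, are linearly independent. Put*
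$$\mathcal R=\frac{\sigma^2}{n\tau_0^2}+\min_{\beta\succeq0}\Big\{\mathcal E(\beta)+\frac{\sigma^2\|\beta\|_0}n\Big\}.$$
*Then*
$$\frac{c\,\mathcal R}{\log(2p)}\ \le\ \mathbf E\,\mathcal E(\widehat\beta)\ \le\ \frac{\sigma^2}n\mathbf E|F|\ \le\ C\,\mathcal L(\beta^*)^\kappa\,\mathcal R.$$

A solution with independent active columns always exists, by Carathéodory's theorem. The upper bounds are the substance of the theorem. The lower bound is short and adapts an argument of Bellec and Zhang [3]. The exponent $\kappa$ is large, and we make no claim that it is sharp.

**Comparison with earlier work on deconvolution.** Fast rates for $\ell_1$-type estimators are proved in [26, 4, 5], for signed sources on a line that obey a minimum separation. For the one-dimensional Fourier model, Ostrovskii [22] removes the separation by means of a different estimator, based on adaptive filtering.

For positive sources, exact recovery without separation is shown in [23]. Stability under bounded noise is studied in [9, 21] and, for separable PSFs in several dimensions, in [11, 18]. Those stability constants depend on the configuration of the sources, and the results do not give a prediction rate $s/n$. Related adaptivity results for Gaussian and Poisson mixture likelihoods appear in [14, 28].

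In contrast, (3.3) and (3.4) hold uniformly over all configurations, in every dimension, and for rough as well as smooth PSFs.

**NNLS vs. the non-negative lasso.** Up to logarithms, the cost of omitting the penalty is $\sigma^2/(n\tau_0^2)$. Part (ii) shows that this cost is really incurred, at every signal. Once there is about one source per resolution cell, NNLS attains the fast rate without a tuning parameter.

For very smooth PSFs, the numerical rank of $X$ is itself close to $\tau_0^{-2}$, and the informative upper bound is (3.4). For rough PSFs the numerical rank can be $n$ while $\tau_0$ is constant, and then (3.3) is also far below what a dimension count gives.

**Estimation of $\beta^*$.** Let $f=X\beta^*$ with $\|\beta^*\|_0\le s$. For a seminorm $\nu$, such as a smoothed $\ell_1$-norm or a bounded Lipschitz norm, put
$$\Omega_\nu=\max\{\nu(\beta-\beta^*):\ \beta\succeq0,\ \|X\beta-X\beta^*\|\le\sigma\}.$$
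This is the two-point benchmark of [6]. Under Gaussian noise, every estimator has error at least $\Omega_\nu/2$, with probability at least $0.3$, either at $\beta^*$ or at the maximizer.

Shrinking $\widehat\beta^{\lambda_M}$ towards $\beta^*$ preserves non-negativity. On the event (3.4) with $\beta=\beta^*$, it follows that
$$\nu(\widehat\beta^{\lambda_M}-\beta^*)\le C(1+M)\sqrt{s\,\mathcal L(\beta^*)^\kappa}\ \Omega_\nu$$
for all $\nu$ simultaneously. For a bounded number of sources, one estimator thus meets the benchmark in every such loss, up to logarithms.

## 4 Multivariate shape-constrained regression

Consider arrays $\theta$ on an $n_1\times\dots\times n_d$ lattice with $n$ points, and an order $1\le k<\min_in_i$. With $\nabla$ the backward difference, let $D_i$ map a vector $\theta\in\mathbb R^{n_i}$ to
$$(\theta_1,\nabla\theta_2,\dots,\nabla^{k-1}\theta_k,\nabla^k\theta_{k+1},\dots,\nabla^k\theta_{n_i}).$$
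Put $D=D_1\otimes\dots\otimes D_d$ and
$$\mathcal K_k=\{\theta:\ (D\theta)_j\ge0\text{ for all }j\notin\{1,\dots,k\}^d\}.$$
Then $\mathcal K_1$ consists of the entirely monotone arrays of [13], and $-\mathcal K_2$ of the totally concave arrays of [17].

**Corollary 1.** *The least squares estimator $\widehat\theta$ over $\mathcal K_k$ satisfies, for every $f$,*
$$\mathbf E\,\tfrac1n\|\widehat\theta-f\|^2\le\min_{\theta\in\mathcal K_k}\Big\{\tfrac1n\|\theta-f\|^2+C_{d,k}\,\frac{\sigma^2(1+\|D\theta\|_0)}n\log^{14d+1}(en)\Big\}.$$

**Comparison with known adaptive bounds.** For $d=1$ and $k\le2$, sharper bounds are known [7, 2]. For $d\ge2$, the adaptive bounds in [13, Theorem 4.4] and [17, Theorem 2] have smaller logarithmic factors. They are, however, proportional to the number of cells of a product grid on which $f$ is piecewise constant, respectively piecewise multi-affine.

If $f$ is a sum of $s$ orthant indicators, or of $s$ products of hinge functions, whose interior knots differ in every coordinate, that number is $(s+1)^d$. Corollary 1 replaces it by $s+1$.

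## Appendix A: Proofs of Lemma 1 and Theorem 1

Put $\eta=2^{-L}$.

**Step 1: the subspace $V$.** First consider a single factor. By item 3 of Condition 1, each index $j$ lies in a patch of every level $\ell$. Choose one, and let $x_j^\ell$ be the projection of $x_j$ on its subspace. Put $x_j^0=0$ and $\Delta_j^\ell=x_j^\ell-x_j^{\ell-1}$, so that $\|\Delta_j^\ell\|\le3\cdot2^{-\ell}$.

For an index $k$, let $U(k)$ be the sum, over all $\ell$, of the subspaces of those patches of level $\ell$ or $\ell-1$ that meet a level-$\ell$ patch containing $k$. By items 1 and 4, $\dim U(k)\le2K^3L$. If $j$ and $k$ share a patch of level $\ell$, then $\Delta_j^\ell\in U(k)$.

Now return to the product, and set
$$V=\sum_{k\in S}U(k_1)\otimes\dots\otimes U(k_d).$$
Then $\dim V\le s\Gamma$. For $\boldsymbol\ell\in\{1,\dots,L\}^d$, put $t_{\boldsymbol\ell}=2^{-\ell_1-\dots-\ell_d}$. A *box* of level $\boldsymbol\ell$ is a product of patches of levels $\ell_1,\dots,\ell_d$. Call it *occupied* if it meets $S$, and let $O_{\boldsymbol\ell}$ be the union of the occupied boxes.

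The sum $\sum_{\boldsymbol\ell}\bigotimes_i\Delta_{j_i}^{\ell_i}=\bigotimes_ix_{j_i}^L$ is within $d\eta$ of $x_j$. Its term of level $\boldsymbol\ell$ lies in $V$ whenever $j\in O_{\boldsymbol\ell}$. Hence
$$\operatorname{dist}(x_j,V)\le d\eta+3^d\sum_{\boldsymbol\ell}t_{\boldsymbol\ell}\,\mathbb 1\{j\notin O_{\boldsymbol\ell}\}.\tag{A.1}$$

**Step 2: the vector $\chi$.** For a box $a$ of level $\boldsymbol\ell$, put $u_a=\bigotimes_iu_{a_i}$ and $\pi_a(j)=\prod_i\pi_{a_i}(j_i)$. In each factor, both $\sum_a|\langle u_a,x_j\rangle|$ and $\sum_a\pi_a(j)$ are at most $K+1$. Replacing one factor at a time therefore gives
$$\sum_a|\langle u_a,x_j\rangle-\pi_a(j)|\le d(K+1)^{d-1}\eta\le\rho/2.$$

Let $\chi_{\boldsymbol\ell}$ be the sum of the $u_a$ over the occupied boxes. Then $u-\chi_{\boldsymbol\ell}$ is the sum over the remaining boxes, none of which contains a point of $S$. Also $\langle u,x_j\rangle\ge1$, and no occupied box contains an index outside $O_{\boldsymbol\ell}$. Thus
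$$\langle u-\chi_{\boldsymbol\ell},x_j\rangle\ge\mathbb 1\{j\notin O_{\boldsymbol\ell}\}-\rho/2\ \text{ for all }j,\qquad\langle u-\chi_{\boldsymbol\ell},x_j\rangle\le\rho/2\ \text{ for }j\in S.\tag{A.2}$$

There are at most $sK^d$ occupied boxes. The Gram matrix of the $u_a$ is a Kronecker product, of norm at most $K^dt_{\boldsymbol\ell}^{-2}$ by item 2. So $\|\chi_{\boldsymbol\ell}\|\le\sqrt s\,K^d/t_{\boldsymbol\ell}$.

Put $T=\sum_{\boldsymbol\ell}t_{\boldsymbol\ell}\in[2^{-d},1]$ and $\chi=T^{-1}\sum_{\boldsymbol\ell}t_{\boldsymbol\ell}\chi_{\boldsymbol\ell}$. Then $\|\chi\|^2\le s(2KL)^{2d}\le s\Gamma$. Averaging (A.2) with weights $t_{\boldsymbol\ell}/T$ and comparing with (A.1) proves Lemma 1. ∎

**Step 3: bounding the noise term.** Let $S$ be the support of $\beta$. Projecting $V$ on the column space of $X$ does not increase any $\operatorname{dist}(x_j,V)$, so we may assume $\dim V\le p$.

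Let $\mathcal Q$ consist of an orthonormal basis of $V$ and the normalized non-zero vectors $\Pi_V^\perp x_j$. This is a fixed set of at most $2p$ unit vectors. Put $z=\varepsilon/\sqrt n$, take any
$$\gamma\ge\max\Big\{\sigma_n,\ \max_{q\in\mathcal Q}|\langle q,z\rangle|\Big\},$$
and let $\Lambda=\max\{\lambda,3^d\gamma\}$.

By Lemma 1, $r_j=\langle z,\Pi_V^\perp x_j\rangle$ satisfies $|r_j|\le\Lambda(h_j+\rho)$, and $|h_j|\le\rho$ on $S$. Let $\delta$ be any vector with $\delta_{S^c}\succeq0$. Then $\delta_jr_j\le\Lambda\delta_jh_j+3\Lambda\rho|\delta_j|$ for every $j$. Summing, and using $\|\Pi_Vz\|\le\gamma\sqrt{s\Gamma}$, we obtain for $v=\bar X\delta$
$$\langle z-\lambda u,v\rangle\le\big\{(\Lambda-\lambda)\|u\|+2\Lambda\sqrt{s\Gamma}\big\}\|v\|+3\Lambda\rho\|\delta\|_1.\tag{A.3}$$

**Step 4: conclusion.** Take $\delta=\widehat\beta^\lambda-\beta$. Since $1\le\omega_j\le K^d$,
$$\|\delta\|_1\le\langle u,v\rangle+(K^d+1)\|\beta\|_1\le2^L\big(\|v\|+2K^d\sigma_n\big).$$
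As $\sigma_n\le\Lambda$, (A.3) gives
$$\langle z-\lambda u,v\rangle\le R\|v\|+R^2,\qquad R=(\Lambda-\lambda)\|u\|+\Lambda\sqrt{s(CK^3L^2)^d}.\tag{A.4}$$

The vector $\bar X\widehat\beta^\lambda$ is the projection of $y/\sqrt n-\lambda u$ on the cone generated by the columns. The variational inequality for this projection yields
$$\mathcal E(\widehat\beta^\lambda)-\mathcal E(\beta)\le2\langle z-\lambda u,v\rangle-\|v\|^2\le3R^2.\tag{A.5}$$
By a union bound, $\gamma=3^{-d}\lambda_M$ is admissible with probability at least $1-2p^{-M^2}$. This proves Theorem 1. ∎

For later use, the smallest admissible $\gamma$ satisfies $\mathbf E\gamma^2\le C\sigma_n^2\log(2p)$.

## Appendix B: Proof of Theorem 2

We use two theorems of Whitney [27]; see also [12].

- **(W1)** Every totally non-negative matrix is a limit of matrices all of whose minors are positive.
- **(W2)** Let $H$ be totally non-negative, with $H_{i-1,1},H_{i,1}>0$ and $H_{l,1}=0$ for $l>i$. Subtracting from row $i$ the multiple of row $i-1$ that annihilates $H_{i,1}$ leaves a totally non-negative matrix.

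Throughout, $\Sigma$ is totally non-negative. Reversing the order of the indices preserves this property, so both lemmas below have mirror images.

The first lemma says that few columns account for all interaction across a cut. It is reminiscent of the rational-function bounds of [1], but requires no displacement structure.

**Lemma 2.** *Let $0<\zeta\le1/2$, $N=\lceil48\log_2^2(1/\zeta)\rceil$ and $0\le j_0\le p$. There is a set $B\subseteq\{1,\dots,j_0\}$ with $|B|\le N$ and the following property. If $w=\sum_{j>j_0}c_jx_j$ is orthogonal to $x_b$ for all $b\in B$, then $|\langle w,x_i\rangle|\le\zeta\|c\|_1$ for all $i\le j_0$.*

*Proof.* Scan $i=j_0,j_0-1,\dots$. Add $i$ to $B$ if $x_i$ is at distance more than $\zeta$ from the span of the columns already chosen. Stop when $|B|=N$ or no index remains. The claim is clear for scanned indices, so suppose that $|B|=N$ and $i<\min B$.

Put $G=\sum_{b\in B}x_bx_b^\top$. For $j>j_0$, the Schur complement formula and expansion in principal minors give
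$$\phi(\alpha):=\langle x_i,\operatorname{adj}(I+\alpha G)x_j\rangle=\det\begin{pmatrix}\Sigma_{ij}&\Sigma_{iB}\\ \alpha\Sigma_{Bj}&I+\alpha\Sigma_{BB}\end{pmatrix}=\sum_{T\subseteq B}\alpha^{|T|}\det\begin{pmatrix}\Sigma_{ij}&\Sigma_{iT}\\ \Sigma_{Tj}&\Sigma_{TT}\end{pmatrix}.$$
Moving the first column to the end shows that the last determinant is $(-1)^{|T|}$ times a minor of $\Sigma$. Therefore $|\phi(\alpha)|\le\phi(-\alpha)$ for $\alpha>0$. Dividing by $\det(I+\alpha G)$, and writing $\mu_k$ for the eigenvalues of $G$, we get
$$|\langle x_i,(I+\alpha G)^{-1}x_j\rangle|\le\max_l\prod_{k\ne l}\frac{|1-\alpha\mu_k|}{1+\alpha\mu_k}.\tag{B.1}$$

The $N$ positive eigenvalues have sum $N$ and product at least $\zeta^{2N}$. At most $N/4$ of them exceed $4$. If $N_0$ of them are below $\zeta^8$, then
$$\zeta^{2N}\le\zeta^{8N_0}e^N\le\zeta^{8N_0-2N},$$
so $N_0\le N/2$. Hence at least $N/4$ eigenvalues lie in $[\zeta^8,4]$.

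This interval is covered by at most $6\log_2(1/\zeta)$ intervals of the form $[1/(2\alpha),2/\alpha]$. One of them contains at least $2\log_2(1/\zeta)$ eigenvalues. For that $\alpha$, their factors in (B.1) are at most $1/3$ and all other factors are at most $1$. So (B.1) is at most $\zeta$, for every $j>j_0$.

Finally, $Gw=0$, so that $\langle x_i,w\rangle=\sum_jc_j\langle x_i,(I+\alpha G)^{-1}x_j\rangle$. ∎

The second lemma is a variant of the Markov–Stieltjes inequalities [16].

**Lemma 3.** *Let $J$ be an interval of indices. Let the index $r$ and the set $B^-$ lie to the left of $J$, and the set $B^+$ to its right. Let $T\subseteq J$ index linearly independent columns, with $|T|=|B^-|+|B^+|$. Then there is $w\in\operatorname{span}\{x_k:k\in T\}$ with*
$$\langle w,x_j\rangle=0\ \ (j\in B^-),\qquad\langle w,x_j\rangle=\Sigma_{jr}\ \ (j\in B^+),\qquad0\le\langle w,x_j\rangle\le\Sigma_{jr}\ \ (j\in J).$$

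*Proof.* Let $q=|T|$. If $q=0$, take $w=0$. Otherwise let $H$ be the submatrix of $\Sigma$ with rows $B^-\cup J\cup B^+$ and columns $\{r\}\cup T$.

Suppose first that all minors of $H$ are positive. Rescale its rows so that the first column is $\mathbf 1$. There is a unique combination $h$ of the other columns with $h=0$ on $B^-$ and $h=1$ on $B^+$. We must show that $0\le h\le1$ on $J$.

Fix $j\in J$ and keep only the $q+1$ rows $B^-\cup\{j\}\cup B^+$. Let $l$ be the position of $j$ among them. A non-zero vector $\alpha$ orthogonal to the last $q$ columns alternates strictly in sign, by Cramer's rule. Put $\vartheta_i=\sum_{k\ge i}\alpha_k$, with $\vartheta_{q+2}=0$. From $\alpha^\top h=0$ we obtain
$$\alpha_l\,h(j)=-\vartheta_{l+1},\qquad\alpha_l\,(1-h(j))=\vartheta_l.\tag{B.2}$$

Starting from the bottom, subtract from each row the preceding one. By (W2) the result is totally non-negative. Its last $q$ columns have rank $q$ and, by summation by parts, are orthogonal to $\vartheta$. Thus $\vartheta$ alternates weakly in sign. Since $\vartheta_{q+1}=\alpha_{q+1}$, we have $\alpha_i\vartheta_i\ge0$ for all $i$. Now (B.2) gives $0\le h(j)\le1$.

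In general, approximate $H$ as in (W1). The resulting coefficient vectors stay bounded, because the values of $h$ on $T$ are bounded and $\Sigma_{TT}$ is invertible. Any limit point gives $w$. ∎

**Step 1: the vector $u$.** The $2\times2$ minors show that $\Sigma_{ik}\le\Sigma_{ij}\Sigma_{jk}$ for $i\le j\le k$. Define *anchors* $r_1<\dots<r_g$ as follows: $r_1=1$, and $r_{q+1}$ is the first $j>r_q$ with $\Sigma_{r_qj}<1/2$. Put $u=2\sum_qx_{r_q}$.

The correlations of a column with successive anchors on either side decay at least like $1,\frac12,\frac14,\dots$. Its correlation with the last anchor not after it is at least $1/2$. Hence $1\le\langle u,x_j\rangle\le8$, and the Gram matrix of the anchors has norm at most $3$.

It follows that $\|u\|^2\le12g$. Uniform weights on the anchors give $\tau_0^2\le3/g$. This proves the stated bounds on $u$.

**Step 2: cells and patches.** Put $Q=2^L\ge2p$ and $\zeta=Q^{-15}$. Take $N=O(L^2)$ from Lemma 2, and fix a level with resolution $t\in[1/Q,1/2]$.

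Call a set of columns *$t$-independent* if each is at distance at least $t$ from the span of the others. Call an interval *rich* if it contains $2N$ such columns, and *poor* otherwise.

The columns of a poor interval lie within $t$ of a subspace of dimension less than $2N$. Indeed, a subset $T$ maximizing $t^{-2|T|}\det\Sigma_{TT}$ is $t$-independent, and every column of the interval is within $t$ of its span.

From left to right, cut off shortest rich intervals, and attach the poor remainder to the last one. If $\{1,\dots,p\}$ is poor, leave it whole. This gives *cells* $J_1,\dots,J_z$. The patches are $I_b=J_{b-1}\cup J_b\cup J_{b+1}$, with missing cells omitted.

Each cell consists of at most two poor intervals and one further index. It therefore lies within $t$ of a subspace $W$ with $\dim W\le4N$, which proves item 1. Each anchor $r$ in the cell has $\|\Pi_Wx_r\|^2\ge3/4$, and these numbers sum to at most $3\dim W$. So a cell contains at most $16N$ anchors.

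An interval that is rich at resolution $2t$ is rich at resolution $t$. Hence a poor interval meets at most two cells of the previous level. A patch thus meets at most $17$ patches of the previous level and at most $5$ of its own. This proves item 4.

**Step 3: transition vectors.** Let $u^{<b}$, $u^{(b)}$ and $u^{>b}$ be the parts of $u$ coming from anchors before, in and after $J_b$. Then $\|u^{(b)}\|^2\le192N$. If there is only one cell, $u_1=u$ satisfies items 2 and 3. Otherwise all cells are rich.

Apply Lemma 2 at the left end of $J_b$, and its mirror image at the right end, to obtain sets $B^-$ and $B^+$. Choose a $t$-independent set $T\subseteq J_b$ with $|T|=|B^-|+|B^+|$. Apply Lemma 3 to each anchor before $J_b$, and let $w_b^+$ be twice the sum of the resulting vectors. Then
$$0\le\langle w_b^+,x_j\rangle\le\langle u^{<b},x_j\rangle\le8\qquad(j\in J_b).$$

The basis dual to $\{x_k:k\in T\}$ consists of vectors of norm at most $1/t$. Hence $\|w_b^+\|\le8|T|/t\le16N/t$, and the coefficients of $w_b^+$ have $\ell_1$-norm at most $8|T|^2/t^2\le2Q^4$.

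Now apply Lemma 2 to $w_b^+$, and its mirror image to $u^{<b}-w_b^+$. Up to an error of $3Q^4\zeta$,
$$\langle w_b^+,x_j\rangle=0\ \text{ for }j\text{ before }J_b,\qquad\langle w_b^+,x_j\rangle=\langle u^{<b},x_j\rangle\ \text{ for }j\text{ after }J_b.$$
The mirror construction gives a vector $w_b^-$ for $u^{>b}$.

**Step 4: the decomposition.** Note that $w_1^+=w_z^-=0$, and put $w_{z+1}^+=w_0^-=0$. Define
$$u_b=u^{(b)}+w_b^+-w_{b+1}^++w_b^--w_{b-1}^-.$$
These vectors sum to $u$. Up to an error of $\zeta'=12Q^4\zeta$, the value of $\langle u_b,x_j\rangle$ is:

- $\langle u^{(b)}+w_b^++w_b^-,x_j\rangle\ge0$ for $j\in J_b$;
- $\langle u^{<b+1}-w_{b+1}^+,x_j\rangle\ge0$ for $j\in J_{b+1}$;
- zero for $j$ after $J_{b+1}$.

The situation on the left is symmetric. There are at most $p$ cells and $p\zeta'\le1/Q$, so item 3 holds.

Finally, $\|u_b\|\le CN/t$. Moreover, $u_b$ is a combination of columns in $I_b$ whose coefficients have $\ell_1$-norm at most $9Q^4$. If $|a-b|\ge3$, the patches $I_a$ and $I_b$ are disjoint, and so
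$$|\langle u_a,u_b\rangle|\le9Q^4\zeta'\le1/p.$$
The absolute row sums of the Gram matrix of the $u_b$ are therefore at most $CN^2/t^2$. This is item 2, with $K=CL^4$. ∎

## Appendix C: Proof of Theorem 3

Write $|\cdot|$ for the sup-norm, taken cyclically for positions. For a real function $h$ on the grid, let $\widehat h(\xi)=p^{-1}\sum_jh(j)e^{-2\pi i\,\xi\cdot j/N}$. If $\widehat h$ vanishes wherever $\psi$ does, then $v[h]=\bar X\Sigma^+h$, with $\Sigma^+$ the pseudo-inverse, satisfies
$$\langle v[h],x_j\rangle=h(j),\qquad\|v[h]\|^2=\sum_{\psi(\xi)>0}|\widehat h(\xi)|^2/\psi(\xi).\tag{C.1}$$

By (3.2), $\psi(0)\ge1/(Ap)$. Put $u=v[1]$, so that $\|u\|^2=1/\psi(0)$. Uniform weights give $\tau_0^2\le\psi(0)$, and Cauchy–Schwarz gives $\tau_0\ge1/\|u\|$. Thus $\|u\|^2=\tau_0^{-2}$.

**Step 1: choice of a bandwidth.** Fix $t=2^{-\ell}$. At most $L$ of the shells $\{2^{k-1}\le|\xi|<2^k\}$, $k\ge1$, are non-empty. Let $W=2^k$ for the last shell whose $\psi$-mass exceeds $t^2/(2L)$, and let $W=1$ if there is none. Then $W\le N$, $W$ is non-decreasing in $\ell$, and
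$$\sum_{|\xi|\ge W}\psi(\xi)\le\frac{t^2}2,\qquad\psi(\xi)\ge\frac{t^2}{2AL(2W)^m}\quad\text{for }|\xi|\le\frac W{2A}.\tag{C.2}$$
If $W>1$, the second inequality follows from (3.2), applied to the largest value of $\psi$ in the selected shell. If $W=1$, it follows from $\psi(0)\ge1/2$.

**Step 2: a localized kernel.** Put $q=\lfloor W/(4AL)\rfloor$, $R=8AL$ and $D_q(x)=\sum_{|k|\le q}e^{2\pi ikx}$. Let $J$ be the probability vector proportional to $\prod_{i\le m}D_q(j_i/N)^{2L}$. Its Fourier coefficients vanish for $|\xi|>W/(2A)$.

Suppose that $q\ge1$. Then $1/q\le R/W$, and $|D_q(x)|\le D_q(0)/4$ for $1/q\le|x|\le1/2$. So $J$ gives mass at most $mN16^{-L}\le2^{-L}$ to $\{|j|>RN/W\}$. If $q=0$, that set is empty.

**Step 3: the decomposition.** Divide each cycle into $W$ arcs with lengths between $N/(2W)$ and $2N/W$. Let $B_a$ be the resulting boxes. Put $u_a=v[\mathbb 1_{B_a}*J]$, and let $I_a$ be the $(RN/W)$-neighbourhood of $B_a$. Then $\sum_au_a=u$.

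Item 3 follows from Step 2, with $\pi_a=(\mathbb 1_{B_a}*J)\mathbb 1_{I_a}$. Item 4 holds with $(CR)^m$, because $W$ is monotone in $\ell$. For item 2, (C.1), (C.2) and Parseval's identity give
$$\Big\|\sum_ac_au_a\Big\|^2\le\frac{2AL(2W)^m}{t^2}\cdot\frac1p\sum_ac_a^2|B_a|\le\frac{2AL\,4^m}{t^2}\sum_ac_a^2.$$

For item 1, identify $x_j$ isometrically with $(\psi(\xi)^{1/2}e^{2\pi i\,\xi\cdot j/N})_\xi$, regarded as an element of a real inner product space. Fix $j_0\in B_a$, and write $j\in I_a$ as $j_0+k$ with $|k|\le(R+2)N/W$.

Discard the frequencies $|\xi|\ge W$. For the others, $|2\pi\,\xi\cdot k/N|\le\Theta:=2\pi m(R+2)$. The Taylor polynomial of degree $G=\lceil2e\Theta\rceil$ therefore approximates $e^{2\pi i\,\xi\cdot k/N}$ within $2^{-G-1}\le t/2$.

By (C.2), $x_j$ is thus within $t$ of a vector-valued polynomial in $k$ of degree $G$. Its coefficients span at most $(G+1)^m\le(CmAL)^m$ dimensions. Let $V_a$ be the projection of their span on the column space. ∎

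## Appendix D: Proof of Theorem 4

**Part (i).** Product weights show that $\tau_0^2$ is at most the product of the corresponding constants of the factors. Theorems 2 and 3 therefore give
$$\|u\|^2\le\min\{36^d\tau_0^{-2},\,(12A)^dp\}.$$
Apply Theorem 1 with $L=\lceil\log_2((12A)^dp+\|\beta\|_1/\sigma_n)\rceil$ and $K=CL^{\max\{4,m\}}$, at $\lambda=0$ and at $\lambda=\lambda_M$.

**Part (ii).** Put $z=\varepsilon/\sqrt n$, $v^*=\bar X(\widehat\beta-\beta^*)$ and $k=\mathbf E|F|$.

*The middle inequality.* The fit is a Lipschitz function of $y$. On the set $\{F=T\}$ it equals the projection of $y$ on the span of $X_T$, so its divergence is $|F|$ almost everywhere. Stein's identity, as in [20], gives
$$\mathbf E\langle z,v^*\rangle=\sigma_n^2k.$$
The variational inequality gives $\|v^*\|^2\le\langle z,v^*\rangle$. Together these prove the middle inequality.

*The upper bound.* Let $\beta$ attain the minimum in $\mathcal R$. Comparison with the zero vector gives $\|\bar X\beta\|\le2\|\beta^*\|_1$. Hence $\|\beta\|_1\le2\|u\|\|\beta^*\|_1$, and $\mathcal L(\beta)\le C\mathcal L(\beta^*)$.

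Use (A.4) and (A.5) with $\lambda=0$, $s=\|\beta\|_0+1$ and the smallest admissible $\gamma$. Then $v=\bar X(\widehat\beta-\beta)$ satisfies $\|v\|\le2\mathcal E(\beta)^{1/2}+\sqrt3R$. Since $\tau_0\le1$,
$$\sigma_n^2k=\mathbf E\langle z,v\rangle\le\mathcal E(\beta)+4\,\mathbf ER^2\le C\mathcal L(\beta^*)^\kappa\,\mathcal R.$$

*The lower bound.* The optimality conditions of NNLS give $\langle z,x_j\rangle\le\langle v^*,x_j\rangle$ for all $j$. Let $\mu$ attain $\tau_0^2$, and put $\mu_j'=\mu_j\mathbb 1\{\langle z,x_j\rangle>0\}$. Since $\Sigma$ has non-negative entries, $\|\bar X\mu'\|\le\tau_0$. Hence $\sum_j\mu_j\langle z,x_j\rangle_+\le\tau_0\|v^*\|$, and so
$$\mathbf E\|v^*\|^2\ge\frac{\sigma_n^2}{2\pi\tau_0^2}.\tag{D.1}$$
In particular $k\ge1/(2\pi)$.

Let $P_T$ be the projection on the span of $X_T$ and $f$. The chi-square moment generating function gives
$$\sum_T(2p)^{-|T|}\,\mathbf E\exp\frac{\|P_Tz\|^2}{4\sigma_n^2}\le\sqrt2\Big(1+\frac1{\sqrt2\,p}\Big)^p<3.$$
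By Jensen's inequality,
$$\mathbf E\|P_Fz\|^2\le4\sigma_n^2\big(k\log(2p)+\log3\big)\le C\sigma_n^2k\log(2p).$$
Since $\sigma_n^2k=\mathbf E\langle P_Fz,v^*\rangle$, Cauchy–Schwarz yields $\sigma_n^2k\le C\log(2p)\,\mathbf E\|v^*\|^2$.

The minimum in $\mathcal R$ is at most $\mathbf E\|v^*\|^2+\sigma_n^2k$, because $\widehat\beta$ is one of the candidates. Together with (D.1), this completes the proof. ∎

## Appendix E: Proof of Corollary 1

The matrix $D_i^{-1}$ is a product of $k$ matrices, each the direct sum of an identity matrix and a lower triangular matrix of ones. It is therefore totally non-negative. Its columns are non-negative and non-decreasing, with entries at most $n_i^{k-1}$. Let $X^{(i)}$ be this matrix with normalized columns.

The vector $w$ with entries $w_r=(n_i-r+1)^{-1/2}$ satisfies $\langle w,\theta\rangle\ge\|\theta\|$ whenever $\theta$ is the indicator of a final segment. By the triangle inequality, the same holds for every non-negative non-decreasing $\theta$. Hence each factor has $\tau_0^{-2}\le\|w\|^2\le\log(en_i)$, and Theorem 2 gives $\|u\|^2\le(36\log(en))^d$.

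If $v=\bar X\delta$, then
$$\|\delta\|_1\le n^{k-1/2}\|Dv\|_1\le(2^dn)^k\|v\|.$$
Choose $L=\lceil k\log_2(2^dn)\rceil$. Given $\theta\in\mathcal K_k$, let $S$ be the union of $\{1,\dots,k\}^d$ and the support of $D\theta$. The coefficient vector of $v=(\widehat\theta-\theta)/\sqrt n$ is non-negative outside $S$.

Inequality (A.3), with $\lambda=0$ and the smallest admissible $\gamma$, now gives $\langle z,v\rangle\le R\|v\|$, where
$$\mathbf ER^2\le C_{d,k}\,\sigma_n^2\,|S|\log^{14d+1}(en).$$
As in (A.5), the excess error is at most $2\langle z,v\rangle-\|v\|^2\le R^2$. ∎
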